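# Uniformly Fast Sampling by Elementary Operations Ends at Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The patchwork generators of Stadlober and Zechner start from a mode that is known in closed form. We determine how far bounded expected time, set–up included, extends in two log–concave families of degree $d$. They contain the binomial and hypergeometric distributions and the beta distributions with parameters at least 2. Our real–number model allows arbitrary yes/no tests. The delivered value is built from the parameters and parameter–free variates by arithmetic and roots, and is rounded only at the end. Uniformly fast generators exist if and only if $d\le4$. For $d\ge5$ the optimal worst–case expected time is of exact order $\log\log n$, where $n$ is the size parameter. If exp, log, arctan and the principal branch of tan are also allowed, the time remains unbounded: it is at least of order $\log^*n$. The cause is that the Galois group of the mode is not solvable.

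General Terms: Algorithms, Theory

Additional Key Words and Phrases: Random variate generation, set–up time, lower bounds, Galois groups

## 1 Introduction

A generator for a parametric family is *uniformly fast* if its expected time, set–up included, is bounded over all parameter values. This is the usual goal when the parameters change from call to call. It has been reached for the classical families [3], [8], [16], and several of them now even have loop–free generators [5], [7]. Universal methods cover all log–concave distributions once the mode and the normalized density are supplied [3], [4], [5].

The patchwork method of Stadlober and Zechner [16] shows what such a set–up consists of. For their discrete distributions the ratio $r(k)=p_k/p_{k-1}$ is rational of low degree. The mode then solves a linear equation, and the reflection centers solve a quadratic one. We ask whether such closed forms are merely convenient or necessary.

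The natural discrete test case is the following subclass of Kemp's distributions [9]:

$$p_k\propto\frac{\omega^k}{\prod_{i=1}^d(a_i-k)!\,(b_i+k)!},\quad 0\le k\le n,\qquad r(x)=\omega\prod_{i=1}^d\frac{a_i+1-x}{b_i+x}.\tag{1}$$

Here $\omega>0$, and $a_i,b_i$ are integers with $\min a_i=n\ge1$ and $\min b_i=0$. Degree $d=1$ gives the binomial distribution, and $d=2$, $\omega=1$ the hypergeometric one. The continuous counterpart is

$$f(x)\propto\prod_{i=0}^d|x-z_i|^{q_i},\quad 0<x<1,\tag{2}$$

with $z_0=0$, $z_1=1$, real $z_i\notin(0,1)$ and $1\le q_i\le n$. For $d=1$ this is a beta density. We call $n$ the *size* in both cases.

We prove that, in the model of Section 2.1, these families have uniformly fast generators exactly when $d\le4$. For example, $p_k\propto\binom Mk\binom nk^3$ has one and $p_k\propto\binom Mk\binom nk^4$ has none. For $d\ge5$ the optimal time with arithmetic and roots is $\Theta(\log\log n)$. With elementary functions it is at least of order $\log^*n$, the iterated logarithm. The lower bounds are not confined to rejection methods. The model's essential restriction is that large numbers may be rounded only inside tests and at the output. Section 4 shows that some restriction of this kind is unavoidable.

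Three lines of earlier work are close.

- Chewi et al. [2] obtain a $\log\log$ lower bound for sampling from an *unknown* log–concave density. Such information bounds do not apply when the density is given by a formula.
- Renegar [14] and Bshouty [1] obtain $\log\log(1/\varepsilon)$ bounds for approximating roots, in models without radicals or transcendental functions.
- The theorems of Abel, Liouville and Khovanskii [11] exclude *exact* formulas for the roots of a quintic.

A generator needs only an approximate mode, and it may use $n$ as a large constant. The limit $n(x^{1/n}-1)\to\log x$ shows that formulas of fixed length can then approach functions of a new kind. We therefore need a quantitative form of the Abel–Ruffini theorem that is uniform in the constants.

Section 2 contains the model, this theorem (Theorem 1) and its application to (1) and (2). Section 3 gives a sampling procedure, the main result (Theorem 2) and a general criterion (Theorem 3). Memory and rounding are discussed in Section 4. Appendix A proves the transcendental part of Theorem 1.

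## 2 The Galois Obstruction

### 2.1 Generators and formulas

A *generator* is a computation tree over the reals whose inputs are the parameters. Each step is one of the following:

1. Load a real constant, or a fresh variate whose distribution depends only on the node of the tree.
2. Apply $+,-,\times$ or $/$ to earlier values.
3. Branch on a *test*: any measurable function of the parameters and the earlier variates that has at most $B$ outcomes. Unless stated otherwise, $B=2$.

An *algebraic* generator may also compute the real and imaginary parts of the principal $k$th root of $u+iv$, at a cost of $k$ steps. An *elementary* generator may instead apply exp, log, arctan, and tan on $(-\pi/2,\pi/2)$. It can extract any root in a bounded number of steps, so it is at least as powerful. The output is a computed value $X$, or $\lfloor X\rfloor$ in the discrete case.

Tests may involve factorials, the distribution function, or anything else. Thus transformed rejection [8] is an algebraic method, since its transcendental functions occur only in tests. Our lower bounds allow a different tree for every $n$.

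A *formula of length $T$* is a sequence of at most $T$ steps without tests or variates. It has one input $\theta$ and arbitrary real constants.

### 2.2 Approximating an unsolvable function

Let $y(\theta)$ be a real analytic algebraic function, and let $y=y_1,\dots,y_N$ be the roots of its minimal polynomial over $\mathbb C(\theta)$. Its *singular points* are the zeros of the discriminant and of the leading coefficient. We call $y$ *unsolvable* if the Galois group of this polynomial is not solvable. This group equals the monodromy group.

Every algebraic function $u$ satisfies an equation $q(\theta)u'=p(\theta,u)$ with polynomials $p$ and $q\ne0$. We fix a compact interval $I$, $0<|I|\le1$, in the domain of $y$. We choose it to avoid the real parts of the singular points, and the zeros of $q$ for $u=y_i$, $\operatorname{Re}y_i$, $\operatorname{Im}y_i$. Only finitely many points are excluded.

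The letter $c$ denotes positive constants that depend only on $y$, $I$ and $d$. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

**Theorem 1.** (Approximation by formulas)
*Let $y$ be unsolvable, let $g$ be a formula of length $T\ge1$, and let $0<\varepsilon<1$. The set of $\theta\in I$ where $g$ is defined and $|g-y|\le\varepsilon$ can be covered by $2^\tau$ intervals of length $2^\tau\varepsilon^{1/\tau}$, where*

*(a) $\tau=2^{cT}$ if $g$ is algebraic,*

*(b) $\tau=\operatorname{tow}(\lceil cT\rceil)$ if $g$ is elementary.*

Both parts use one estimate on the compact Riemann surface $S$ of the field $\mathbb C(\theta,y_1,\dots,y_N)$. Fix a rectangular grid in the $\theta$–plane that encloses $I$ and has each singular point in the interior of a cell of its own. Let the disc $|\theta|<R$ contain this grid.

**Lemma 1.** *Let $A$ be a complex polynomial of degree at most $D$, $D\ge1$, in $\theta,y_1,\dots,y_N$. There are a number $\|A\|\ge0$ and a set $Z_A\subset\mathbb C$ of at most $cD$ points with the following property. If $0<\eta\le\frac12$, $p\in S$, $|\theta(p)|\le R$ and $\operatorname{dist}(\theta(p),Z_A)\ge\eta$, then*

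$$e^{-L}\|A\|\le|A(p)|\le e^{L}\|A\|,\qquad L=cD\log(1/\eta).$$

**Proof.** If $A$ vanishes on $S$, take $\|A\|=0$. Otherwise it has at most $cD$ zeros and poles, counted with multiplicity. Let $Z_A$ consist of their finite $\theta$–coordinates. For a fixed conformal metric on $S$, the Green function $\mathcal G$ [12, Ch. II] gives

$$\log|A(p)|=\log\|A\|+\sum_{p'}\operatorname{ord}_{p'}(A)\,\mathcal G(p,p')$$

with a constant $\|A\|$, and $\mathcal G(p,p')-\log\operatorname{dist}(p,p')$ is bounded. Since $\theta$ is a Lipschitz map to the Riemann sphere, all distances in the sum are at least $\eta/c$. □

**Proof of Theorem 1(a).** *Reduction to one interval.* Go through the steps of $g$. Each time, cut the current intervals at the isolated zeros of the operands, and discard intervals on which a divisor vanishes identically. All computed values are analytic on each remaining open interval.

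The real and imaginary parts of a root of $u+iv$ are linear combinations of roots of $u+iv$ and $u-iv$. Hence $g$ lies in a radical extension of $\mathbb C(\theta)$. The defining equations of the steps are triangular, and the product of their degrees is at most $D=2^{cT}$. By Bézout's theorem, every computed value satisfies an irreducible equation of total degree at most $D$.

It follows that an operand has at most $D$ isolated zeros, and that $g-y\pm\varepsilon$ has at most $cD$. We cut at these last zeros too. Altogether there are at most $(cD)^{T+1}$ points and intervals. It remains to bound the length $2\delta$ of an interval $J$ on which $|g-y|\le\varepsilon$.

*Choice of paths.* Let $F(\theta,g)=0$ be the irreducible equation of $g$ on $J$. Its monodromy group is solvable. On $S$ write

$$F(\theta,y_1+z)=\sum_{k=0}^DA_kz^k.\tag{3}$$

Let $Z$ consist of the sets $Z_{A_k}$ and the singular points of $F$, so $|Z|\le cD^2$. Take $\eta=\delta/(cD^2)$ with $c$ large. The discs of radius $\eta$ around $Z$ then project on each axis to a set whose length is a small multiple of $\delta$.

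We can therefore move the grid lines slightly, keeping a fixed distance from the singular points of $y$, so that they avoid the discs. We can also add a vertical grid line through some $\theta_0\in J$ that avoids the discs. Call the resulting grid $\Gamma$. Its loops at $\theta_0$ realize the whole monodromy group of $y$. On $\Gamma$, distinct roots $y_i$ differ by at least a fixed $\Delta>0$.

*A circle free of roots.* Consider the lines $u\mapsto\log\|A_k\|+ku$ with $\|A_k\|>0$. They have at most $D^2$ crossings. Put $\Lambda=2L+\log(D+1)$, and suppose that

$$\log\frac{\Delta}{2\varepsilon}>2D^2\Lambda.\tag{4}$$

Then some $\varrho\in(\varepsilon,\Delta/2)$ has $\log\varrho$ at distance at least $\Lambda$ from the abscissa of every crossing. At $u=\log\varrho$ one line exceeds all others by at least $\Lambda$. By Lemma 1, at every point of $S$ above $\Gamma$, one term of (3) is larger in modulus on $|z|=\varrho$ than all others together. So no root of $F(\theta,\cdot)$ has distance exactly $\varrho$ from any $y_i(\theta)$, for $\theta\in\Gamma$.

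Continue $g$ and $y$ together along $\Gamma$. The inequality $|g-y|<\varrho$ holds at $\theta_0$ and must persist. Since $2\varrho<\Delta$, a loop that returns $g$ to itself also returns $y$ to itself. The loops acting trivially on all roots of $F$ form a normal subgroup. It fixes $y_1$, and hence by transitivity every $y_i$. Thus the monodromy group of $y$ is a quotient of a solvable group, a contradiction.

Therefore (4) fails. This gives $\log(\Delta/2\varepsilon)\le cD^3\log(cD^2/\delta)$, that is, $\delta\le cD^2\varepsilon^{1/(cD^3)}$. □

**Corollary 1.** (Time needed to locate $y$)
*Let $y$ be unsolvable and $0<\varepsilon\le|I|/2$. Let $\Theta$ be the intersection of $I$ with a lattice of spacing at most $\varepsilon$. Suppose a generator satisfies $P(|X-y(\theta)|\le\varepsilon)\ge\frac34$ for all $\theta\in\Theta$, and put $H=\log(1/\varepsilon)/\log B$. Then for some $\theta\in\Theta$ its expected time is at least $c^{-1}\log H-c$ in the algebraic case, and at least $c^{-1}\log^*H-c$ in the elementary case.*

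**Proof.** Let $t$ be the largest expected time and $T=\lceil4t\rceil$. By Markov's inequality, for each $\theta$ the generator stops within $T$ steps with error at most $\varepsilon$, with probability at least $\frac12$.

Write a variate drawn at step $j$ as a node–dependent function of a uniform $U_j$. By averaging, some fixed values of $U_1,\dots,U_T$ succeed for at least half of $\Theta$. With these values the tree has at most $B^T$ complete paths of length at most $T$, and each computes a formula. Theorem 1 gives

$$\tfrac12\le cB^T2^\tau\left(2^\tau\varepsilon^{1/\tau}+\varepsilon\right).$$

Hence $H\le c\tau^2$, and both claims follow. □

### Applications

Let $\nu$ denote the solution of $r(\nu)=1$ in $(0,n+1)$ for (1), so that $\lfloor\nu\rfloor$ is a mode. For (2), let $\nu$ be the mode. Consider the two subfamilies of degree five

$$p_k\propto\binom Mk\binom nk^4,\qquad\theta=\frac{M+1}{n+1}\in[1,2],\tag{5}$$

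$$f(x)\propto x^{n\theta}\big[(1-x)(1+x)(2+x)(3+x)(4+x)\big]^n,\qquad\theta\in[\tfrac12,1].\tag{6}$$

**Lemma 2.** *In (5) we have $\nu=(n+1)y(\theta)$, and in (6) we have $\nu=y(\theta)$. In both cases $y$ is unsolvable and does not depend on $n$.*

**Proof.** Let $P,Q$ be coprime real polynomials of maximal degree five. Suppose that for some real $\theta^*$ the polynomial $P-\theta^*Q$ has three simple real roots and two non–real roots. The polynomial $P-\theta Q$ is irreducible, being linear in $\theta$. Expand its roots in powers of $\theta-\theta^*$. Complex conjugation of the coefficients acts on them as a transposition. A transitive group of degree five containing a transposition is $S_5$. So the Galois group over $\mathbb R(\theta)$ is $S_5$, and the group over $\mathbb C(\theta)$ contains $A_5$.

*Case (5).* The equation $r(\nu)=1$ reads $(\theta-y)(1-y)^4=y^5$. With $u=y/(1-y)$ it becomes $u^5+u-\theta(1+u)=0$. For $\theta^*=35$ the left side equals $1$ at $u=-2$ and $-2$ at $u=-1$. Its derivative has only two real zeros. Hence it has exactly three real roots, all simple.

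*Case (6).* The mode equation is

$$\theta+5=\varphi(y),\qquad\varphi(y)=\frac1{1-y}+\sum_{k=1}^4\frac k{y+k}.$$

Take $\theta^*=-2$. The equation $\varphi=3$ has degree five. We have $\varphi<\frac15$ on $(-\infty,-4)$, $\varphi>\frac{193}{60}$ on $(-1,1)$, and $\varphi<\frac{163}{60}$ on $(1,\infty)$. So there is no root in these intervals. On each of the three remaining intervals $\varphi'<0$, since $|y+1|<|y-1|$, and $\varphi$ runs from $+\infty$ to $-\infty$. □

## 3 Sampling Method

For the upper bounds a two–sided exponential hat suffices, as in the universal methods [3], [4]. We make no attempt to optimize its constants.

**Procedure EH**

*Definition*

- Discrete case: $\tilde\nu\in[0,n+1]$ is *adequate* if $|\tilde\nu-\nu|\le1$. Put $w=2+\sqrt{\min(\tilde\nu,n+1-\tilde\nu)}$ and $f(x)=p_{\lfloor x\rfloor}/p_m$, where $m=\lfloor\nu\rfloor$.
- Continuous case: let $v(x)=\big(\sum q_i(x-z_i)^{-2}\big)^{-1/2}$. Then $\tilde\nu$ is *adequate* if $|\tilde\nu-\nu|\le v(\nu)/2$. Put $w=4v(\tilde\nu)$ and scale $f$ so that $f(\tilde\nu)=1$.
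- In both cases $h(x)=\exp(2-|x-\tilde\nu|/w)$.

*Set–up*

Compute an adequate $\tilde\nu$, and then $w$.

*Generation*

1. Generate $E$ with density $e^{-|x|}/2$ and $U\sim U(0,1)$. Set $X=\tilde\nu+wE$.
2. If $Uh(X)\le f(X)$, deliver $X$, or $\lfloor X\rfloor$ in the discrete case. Otherwise go to 1.

The test needs a bounded number of arithmetic operations, roundings, logarithms and values of $\log k!$, as in [16]. The integer $m$ occurs only in the test. It is found by checking $r(k)\ge1$ for the integers next to $\tilde\nu$.

**Lemma 3.** *We have $f\le h$, and the expected number of trials $\int h/\int f$ is at most $125\sqrt d$.*

**Proof.** Note that $\int h=2e^2w$.

*Discrete case.* Put $\psi=-\log r$, $\mu(x)=\min(x,n+1-x)$ and $\mu=\mu(\nu)$. Then $\psi(\nu)=0$ and

$$1/\mu(x)\le\psi'(x)\le2d/\mu(x),\qquad1+\sqrt\mu\le w\le3+\sqrt\mu.$$

For $|x-\nu|\ge w$ it follows that $|\psi(x)|\ge w/(\mu+w)\ge1/w$. Now $-\log f(x)$ is the sum of $|\psi(j)|$ over the integers $j$ between $\nu$ and $x$, the left endpoint excluded. Thus

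$$-\log f(x)\ge\frac{|x-\nu|-w-1}{w}\ge\frac{|x-\tilde\nu|}{w}-2.$$

Let $s=\frac12\sqrt{\mu/d}$. If $s\ge1$, then $s\le\mu/2$. For $0\le k-m\le s$ we then get $-\log f(k)\le s\cdot4ds/\mu=1$. In all cases $\int f\ge\max(1,s/e)$. The ratio is therefore at most $6e^2+4e^3\sqrt d$.

*Continuous case.* Put $v=v(\nu)$, $u=|x-\nu|/v$ and $\zeta_i=(x-\nu)/(\nu-z_i)$. Then $\sum q_i\zeta_i=0$, $\sum q_i\zeta_i^2=u^2$ and $|\zeta_i|\le u$. Hence

$$\log\frac{f(\nu)}{f(x)}=\sum q_i\big(\zeta_i-\log(1+\zeta_i)\big)\ge\frac{u^2}{2(1+u)}\ge\frac{u-1}2.$$

For $u\le\frac12$ the point $x$ lies in $(0,1)$, and the same sum is at most $u^2$. Taking $x=\tilde\nu$ gives $1\le f(\nu)\le e^{1/4}$ and $2v\le w\le6v$. Therefore $f\le h$ and $\int f\ge e^{-1/4}v$. The ratio is at most $12e^{9/4}$. □

**Lemma 4.** *The set–up can be carried out in $O(1)$ algebraic steps if $d\le4$, and in $O(\log\log n)$ algebraic steps for every fixed $d$.*

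**Proof.** The equation for $\nu$ has degree at most $d$ and exactly one root in the relevant interval. For $d\le4$ use the formulas of Cardano and Ferrari.

For general $d$, one test and a reflection let us assume that $\nu$ lies in the left half of its interval. Write $x=\nu(1+\zeta)$ with $|\zeta|\le\frac12$.

In the discrete case we take $\tilde\nu=1$ if $r(1)\le1$, so let $\nu>1$. We have $r(x)=\prod(1-s_i\zeta)/(1+s_i'\zeta)$, where $s_i,s_i'\in(0,1]$ and some $s_i'=1$. Hence $|dr/d\zeta|\ge1/c$ and $|d^2r/d\zeta^2|\le c$.

In the continuous case $\nu$ is the zero of $\phi(x)=\sum q_i/(x-z_i)$. This equation gives $1/\nu\le2dn$. Since $|\nu-z_i|\ge\nu$, we have $|\phi'(x)|\ge\frac49v^{-2}$, $|\phi''(x)|\le16v^{-2}/\nu$ and $v\ge\nu/\sqrt{(d+1)n}$.

In both cases a Newton step turns a relative error $\zeta$ into one of at most $c\zeta^2$. Initially $\nu$ is known up to a factor $cn$. Bisection at geometric means reduces the relative error to a small constant in $O(\log\log n)$ steps. Then $O(\log\log n)$ Newton steps reduce it to $1/(cn)$, which is adequate. □

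**Theorem 2.** (Optimal time for the families (1) and (2))
*Fix $d$, and count expected steps, set–up included, in the model of Section 2.1 with $B=2$.*

1. *For $d\le4$, Procedure EH is an exact, uniformly fast algebraic generator.*
2. *For $d\ge5$, it takes $O(\log\log n)$ steps. Every algebraic generator needs $\Omega(\log\log n)$ steps for some member of size $n$.*
3. *For $d\ge5$, every elementary generator needs $\Omega(\log^*n)$ steps for some member of size $n$. In particular, none is uniformly fast.*

*The lower bounds hold already for $\omega=1$, and also for generators with total variation error at most $\frac18$.*

**Proof.** The upper bounds follow from Lemmas 3 and 4.

For the lower bounds with $d=5$ take (5) and (6). For $d>5$, split the last factor of (6) into $d-4$ equal factors. In (5), add $d-5$ pairs $a_i=b_i=n^2$. This changes $\psi$ by $O(1/n)$, and so changes $\nu$ by $O(1)$, because $\psi'\ge2/(n+1)$.

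Apply Lemma 3 with $\tilde\nu=\nu$. The normalized $f$ has mass at most $125\sqrt d\,e^{-\lambda}$ outside $[\nu-\lambda w,\nu+\lambda w]$. Here $w\le c\sqrt n$ in the discrete case and $w\le c/\sqrt n$ in the continuous case. Thus $X/(n+1)$, respectively $X$, lies within $\varepsilon=c/\sqrt n$ of $y(\theta)$ with probability at least $\frac34$, even after an error of $\frac18$ in total variation.

For fixed $n$ the parameters are computed from $\theta$ in $O(1)$ steps. Lemma 2 and Corollary 1, with the lattice $\mathbb Z/(n+1)$, complete the proof. □

The deciding property is solvability of the mode, as the next result shows.

**Theorem 3.** (General criterion)
*Let $I_0$ be a compact interval of positive length. Let $V_x(x,\theta)$ be a rational function whose denominator has no zero on $[0,1]\times I_0$. Assume that $V_{xx}>0$ there and that $V_x(0,\theta)<0<V_x(1,\theta)$. In the model of Section 2.1, the family $f(x)\propto e^{-nV(x,\theta)}$ on $[0,1]$, with $\theta\in I_0$ and $n\ge1$, has a uniformly fast elementary generator if and only if the Galois group of its mode $y(\theta)$ over $\mathbb C(\theta)$ is solvable.*

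**Proof.** By compactness, $V_{xx}$ lies between two positive constants. So on $[0,1]$ the ratio $f(x)/f(y)$ lies between two Gaussian curves centered at $y$, with variances of order $1/n$. If $y$ is unsolvable, apply Corollary 1 with $\varepsilon$ a large multiple of $n^{-1/2}$.

Otherwise $y$ is given by a fixed expression in radicals, except at finitely many $\theta$, whose modes can be stored. Tests select the right one of the finitely many branches. Rejection from the upper Gaussian then needs a bounded expected number of trials. □

**Remarks**

(i) Take a $2\times\dots\times2$ table with $s$ factors and no highest–order interaction, and condition on all its $(s-1)$–way margins. The resulting distribution is (1) with $d=2^{s-1}$ and $\omega=1$. In our model such tables can therefore be sampled uniformly fast exactly when $s\le3$.

(ii) The lower bounds concern locating the distribution. Fix $\gamma>0$. By Corollary 1 they apply to any computation that produces, with probability at least $\frac34$, a number within $n^{1-\gamma}$ of $\nu$ in (5). Whatever is done afterwards may use unrestricted operations. This covers set–ups that, like the one in [16], first compute $\nu$ and then round it and evaluate factorials.

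## 4 Computational Consequences

**Memory.** A test with $B$ outcomes can select one of $B$ stored constants. For general $B$, the proof of Theorem 2 gives lower bounds of order $\log H$ (algebraic) and $\log^*H$ (elementary), as $H=\log n/\log B\to\infty$. So tables of size $n^{o(1)}$ do not restore bounded time.

Conversely, for (5) and (6) one can tabulate $y$ at $B$ equally spaced values of $\theta$. Since $y$ is a simple root on a compact range, $O(\log(2+H))$ bisection and Newton steps then suffice. For these two families the algebraic trade–off between time and table size is therefore sharp. In both models, bounded time is possible exactly when $B\ge n^{\gamma}$ for some $\gamma>0$.

**Rounding.** Rounding a number of size $n^{o(1)}$ is a test with $n^{o(1)}$ outcomes, so it does not restore bounded time either.

Unrestricted rounding together with exp and log does. By Mazzanti [13], every Kalmár elementary function is a fixed composition of addition, truncated subtraction, multiplication, integer division and powers. For $\omega=1$ the mode of (1) is such a function of the $a_i$ and $b_i$. It can thus be computed in a bounded number of operations on enormously long integers. Hence some limit on rounding is needed for a result like Theorem 2.

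**Open cases.** We do not settle the case in which numbers of polynomial size may be rounded but no tables are available. Nor do we close the gap between $\log^*n$ and $\log\log n$ for elementary generators. All results concern orders of growth, and no timings are claimed.

## A Appendix

We prove Theorem 1(b). Lowering the degree of a monic polynomial by differentiation is the classical device of Liouville's theory [15]. Here it is applied to inequalities between conjugates.

Let $G$ be the last term of the derived series of the Galois group of $y$. It is nontrivial and equals its commutator subgroup. As a nontrivial normal subgroup of a transitive group, it moves $y_1$.

**Lemma 5.** *There is $\gamma\in(0,1]$ such that no $\sigma\in G$ and no complex numbers $x_\pi$ $(\pi\in G)$ of modulus at most 1 satisfy*

$$|x_1|<\gamma,\qquad x_\sigma=1,\qquad|x_{\rho\pi}-x_\pi x_{\rho\sigma}-(1-x_\pi)x_\rho|<\gamma\quad(\rho,\pi\in G).\tag{7}$$

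**Proof.** Otherwise compactness gives a solution with $x_1=0$ in which all the last expressions vanish. The affine maps $\phi_\rho(z)=zx_{\rho\sigma}+(1-z)x_\rho$ then satisfy $\phi_\rho(x_\pi)=x_{\rho\pi}$. An affine map is determined by its values at $x_1=0$ and $x_\sigma=1$. So $\phi_1$ is the identity and $\phi_\rho\phi_\pi=\phi_{\rho\pi}$. The affine group of $\mathbb C$ is solvable, so this homomorphism is trivial. But $\phi_\sigma(0)=1$. □

**Counting zeros.** Real analytic functions $f_1,\dots,f_r$ on an open interval form a *Pfaffian chain of degree $\alpha$* if each $f_i'$ is a polynomial of degree at most $\alpha$ in $\theta,f_1,\dots,f_i$. By Khovanskii's theorem [10], [6], a polynomial of degree $\beta$ in $\theta,f_1,\dots,f_r$ has at most $2^{r(r-1)/2}\beta(\alpha+\beta)^r$ simple zeros. Applying this to its square minus a small regular value bounds all its isolated zeros.

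On an interval where $g$ is defined, the following functions, suitably ordered, form a chain of length and degree at most $cT$:

- $\operatorname{Re}y_i$ and $\operatorname{Im}y_i$, with the reciprocals of their polynomials $q$;
- all values computed by $g$;
- $1/a$ for each divisor and each argument $a$ of log;
- $1/(1+a^2)$ for each argument $a$ of arctan and each value $a$ of tan.

Consequently:

(Z) *For $D\ge2^T$, a real polynomial of degree at most $cD$ in $\theta$ and this chain has at most $2^{cD}$ isolated zeros.*

Now cut $I$, step by step, where an operand meets the boundary of the domain of its operation. Finally cut at the isolated zeros of $g-y\pm\varepsilon$. Each stage divides an interval into at most $2^{cT^2}$ parts, so at most $2^{cT^3}$ points and intervals arise. It suffices to bound the length of one open interval $J$ on which $g$ is defined and $|g-y|\le\varepsilon$.

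**The tower of rings.** Let $t_1,\dots,t_s$ be the results of the transcendental steps of $g$. In place of $\tan a$ we use $t=e^{2ia}$, so that $\tan a=-i(t-1)/(t+1)$. Every computed value is a quotient $P/Q$ of complex polynomials of degree at most $2^T$ in $\theta$ and the $t_j$ available so far, and $Q$ has no zero on $J$.

Let $\mathcal R_j=\mathbb C[\theta,Y_1,\dots,Y_N,X_1,\dots,X_j]$. The group $G$ acts by permuting the $Y_i$. For $A\in\mathcal R_j$ and $\sigma\in G$ define on $J$

$$A_\sigma=A(\theta,y_{\sigma(1)},\dots,y_{\sigma(N)},t_1,\dots,t_j).$$

Then $(\pi A)_\rho=A_{\rho\pi}$. We omit the index for $G$–invariant polynomials.

Each $\mathcal R_j$ has a derivation $\partial$ and a polynomial $q$, free of the $Y_i$ and without zeros on $J$, such that

$$(\partial A)_\sigma=q\,A_\sigma'.\tag{8}$$

For $j=0$, use the equation $qy_i'=p(\theta,y_i)$, which is the same for all roots.

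For $j\ge1$, let $P/Q$ be the argument of the $j$th transcendental step. Put $K=Q\,\partial P-P\,\partial Q$, using the derivation of $\mathcal R_{j-1}$. Multiply that derivation and $q$ by the factor in the table below, and define $\partial X_j$ as shown.

| step | exp | tan | log | arctan |
|---|---|---|---|---|
| factor | $Q^2$ | $Q^2$ | $PQ$ | $P^2+Q^2$ |
| $\partial X_j$ | $KX_j$ | $2iKX_j$ | $K$ | $K$ |

Then (8) holds, $\partial$ preserves $\mathcal R_{j-1}$, and

$$\partial X_j=aX_j+b,\qquad a,b\in\mathcal R_{j-1}\text{ free of the }Y_i.\tag{9}$$

Each of these derivations raises degrees by at most $c+T2^{T+1}$, which is at most $D_*=\lceil c\,4^T\rceil$.

Call $A$ *$C$–balanced* if, for every $\delta\in(0,\frac12]$,

$$\max_{\sigma\in G}|A_\sigma|\le\delta^{-C}\min_{\sigma\in G}|A_\sigma|$$

holds on $J$ outside a set of measure at most $\delta$.

For $A\in\mathcal R_0$, the numbers $A_\sigma(\theta)$ are values of $A$ at points of $S$ above $\theta$. Lemma 1 with $\eta=\delta/(cD)$ shows that every $A\in\mathcal R_0$ of degree at most $D$ is $cD^2$–balanced.

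**Lemma 6.** *Let $j\ge1$, $D\ge D_*$, $C\ge1$, $k\ge1$ and $\kappa=2|G|+1$. Suppose all elements of $\mathcal R_j$ of total degree at most $\kappa D$ and of degree less than $k$ in $X_j$ are $C$–balanced. Then every $A\in\mathcal R_j$ of total degree at most $D$ and of degree $k$ in $X_j$ is $cDC$–balanced.*

**Proof.** *Normalization.* The leading coefficient $\ell\in\mathcal R_{j-1}$ of $A$ is $C$–balanced. If one $\ell_\sigma$ vanishes identically, then all do, and the hypothesis applies to $A-\ell X_j^k$. Otherwise put

$$\hat\ell=\prod_{\rho\in G}\rho\ell,\qquad\hat A=A\prod_{\rho\ne1}\rho\ell,\qquad W=\hat\ell\,\partial\hat A-\hat A\,\partial\hat\ell-ka\hat\ell\hat A.$$

All conjugates of $\hat A$ have the same leading coefficient $\hat\ell$. By (9), $W$ has degree less than $k$ in $X_j$, so it is $C$–balanced. Define

$$\alpha_\sigma=\frac{\hat A_\sigma}{\hat\ell}=\frac{A_\sigma}{\ell_\sigma},\qquad\beta_\sigma=\frac{W_\sigma}{q\hat\ell^2}=\alpha_\sigma'-\frac{ka}q\alpha_\sigma.$$

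*Cutting $J$.* For numbers $M,\eta>0$ and all $\rho,\sigma\in G$, cut $J$ at the isolated zeros of

$$|\hat\ell|^2,\qquad|\hat A_\rho|^2-|\hat A_\sigma|^2,\qquad|\hat A_\rho|^2-\eta^2|\hat A_\sigma|^2,\qquad|W_\rho|^2-M^2|W_\sigma|^2.$$

When $\hat A_\sigma\not\equiv0$, cut also at the isolated zeros of the numerators of the derivatives of $\operatorname{Re}(\hat A_\rho/\hat A_\sigma)$ and $\operatorname{Im}(\hat A_\rho/\hat A_\sigma)$. By (Z) there are at most $Z=2^{cD}$ pieces, whatever $M$ and $\eta$ are. Given $\delta\in(0,\frac12]$, choose

$$\delta_1=\frac\delta{2Z},\qquad M=\delta_1^{-C},\qquad\eta=\frac\gamma{100M^2}.$$

We claim that on every piece $J_1$ longer than $\delta_1$,

$$\min_\sigma|\alpha_\sigma|\ge\eta\max_\sigma|\alpha_\sigma|.\tag{10}$$

*The ratios are almost constant.* Since $W$ is balanced, $\max|\beta_\sigma|\le M\min|\beta_\sigma|$ at some point of $J_1$. By our cuts, this holds throughout $J_1$.

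Suppose (10) fails at one point, and hence throughout $J_1$. Replacing $A$ by a conjugate only relabels the functions. We may therefore assume that the minimum is attained at the index 1. Let the maximum be attained at $\sigma$. Put $u_\pi=\alpha_\pi/\alpha_\sigma$. Then $|u_\pi|\le1$, $|u_1|<\eta$ and

$$u_\pi'=\frac{\beta_\pi-u_\pi\beta_\sigma}{\alpha_\sigma}.$$

Since $\eta M\le\frac12$, it follows that

$$|u_1'|\ge\frac{|\beta_1|}{2|\alpha_\sigma|},\qquad|u_\pi'|\le\frac{2M|\beta_1|}{|\alpha_\sigma|}\le4M|u_1'|.$$

The real and imaginary parts of $u_1$ are monotone, so $\int_{J_1}|u_1'|\le4\eta$. Let $x_\pi$ be the value of $u_\pi$ at the midpoint of $J_1$. Then

$$|u_\pi-x_\pi|\le16M\eta\quad\text{on }J_1.\tag{11}$$

*The group acts almost affinely.* For fixed $\pi$ let

$$E=\pi\hat A-x_\pi\,\sigma\hat A-(1-x_\pi)\hat A.$$

The leading terms cancel, so $E$ is $C$–balanced. Moreover

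$$E_\rho/\hat A_\sigma=u_{\rho\pi}-x_\pi u_{\rho\sigma}-(1-x_\pi)u_\rho.$$

For $\rho=1$ the modulus is at most $16M\eta+2\eta\le18M\eta$ on $J_1$. By balance, at some point of $J_1$ it is at most $18M^2\eta$ for every $\rho$. By (11), replacing each $u$ by the corresponding $x$ costs at most $64M\eta$. Since $82M^2\eta<\gamma$, the numbers $x_\pi$ satisfy (7). This contradicts Lemma 5 and proves (10).

*Conclusion.* The short pieces have total length at most $\delta/2$. Outside a further set of measure at most $\delta_1$ we have $\max|\ell_\sigma|\le M\min|\ell_\sigma|$. So outside a set of measure at most $\delta$,

$$\max|A_\sigma|\le\frac{100}\gamma\Big(\frac{2Z}\delta\Big)^{3C}\min|A_\sigma|\le\delta^{-cDC}\min|A_\sigma|.\qquad\square$$

**Proof of Theorem 1(b).** Put $D_s=D_*$ and $D_{j-1}=\kappa^{D_j}D_j$. Applying Lemma 6 at most $D_j$ times removes the variable $X_j$. Hence all elements of $\mathcal R_j$ of degree at most $D_j$ are $C_j$–balanced, where

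$$C_0=cD_0^2,\qquad C_j=(cD_{j-1})^{D_j}C_{j-1}.$$

Since $s\le T$, we have $C_s\le\operatorname{tow}(\lceil cT\rceil)$.

Write $g=P/Q$ and take $A=QY_1-P$, so that $A_\sigma=Q\,(y_{\sigma(1)}-g)$. Choose $\sigma\in G$ with $\sigma(1)\ne1$, and put $\delta=|J|/2$. At some point of $J$,

$$|y_{\sigma(1)}-g|\le\delta^{-C_s}|y_1-g|\le\delta^{-C_s}\varepsilon.$$

Distinct roots differ by at least a fixed $\Delta>0$ on $I$. Hence $\Delta\le2\delta^{-C_s}\varepsilon$, that is, $|J|\le c\,\varepsilon^{1/C_s}$. □
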